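# The continuous-time limit of martingale gluings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribing the joint law of an asset at every pair of consecutive dates does not determine a martingale, because the two-period couplings can be glued in many ways. We determine how much of this freedom survives as the number of dates grows, when the couplings are those of a random walk with an arbitrary centered step law of finite variance. The set of rescaled gluings converges to a class of stochastic volatility models, defined by a constraint on the conditional law of the instantaneous variance given the spot. For Gaussian steps this law must be dominated by $\chi^2_1$ in convex order, and every model with this property is a limit of exact gluings.

In general the answer depends on the arithmetic of the step law. All gluings obey Donsker's theorem if and only if the sum of the squared steps is almost surely a function of the sum of the steps. For a trinomial walk with steps $-\alpha,0,\beta$, this happens exactly when $\alpha/\beta$ is irrational. We illustrate the results with sharp price bounds for forward-starting variance options.

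## 1 Introduction

### 1.1 Background and Motivation

Martingale optimal transport (MOT) computes the range of prices of a path-dependent derivative over all martingales with given single-date distributions [2]. Pass and Hiew [14] study what happens when the couplings between consecutive dates are also known. They describe all martingale gluings of two such couplings and note that just one is Markov [14, Lemma 2.1, Remark 2.2]. For three dates, they reduce optimization over the gluings to a transport problem with fixed barycenter, whose solutions are left-monotone for suitable costs [14, Section 3]. Sets of gluings also arise as the solution sets of multi-period MOT problems with costs $\sum_i c_i(x_i,x_{i+1})$, when the two-period optimizers are unique [14, Proposition 2.3].

This paper asks what the set of gluings becomes when the dates are dense. A diffusion is determined by its infinitesimal transitions, so one might expect the set to shrink to a point. One might equally expect transitions over vanishing time intervals to say nothing beyond the single-date distributions and continuity of paths. For Gaussian steps both guesses are wrong.

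Two lines of earlier work are related. The first constructs *fake Brownian motions*, that is, non-Brownian martingales with Brownian one-dimensional marginals. Continuous examples appear in [1, 4, 8, 10, 13], and [7] matches marginals of higher order without the martingale requirement. Our limits all have Brownian marginals, and the problem is to decide which such martingales occur.

The second line proves limit theorems for sets of discrete martingale laws [5, 12]. The constraints there hold path by path; a typical one is a bound on the conditional variance. Our constraint concerns conditional laws given the current position, and so it ties different paths together. The same kind of conditioning makes the calibration of local stochastic volatility models difficult [10]. We know of no earlier limit theorem for sets of gluings.

### 1.2 Problem Formulation

Let $\rho$ be any probability measure on $\mathbb R$ with mean $0$ and variance $1$, and write $\rho(h)=\int h\,d\rho$. Let $\xi,\xi_1,\xi_2,\dots$ be independent with law $\rho$. Set $S_k=\xi_1+\dots+\xi_k$, $\mu_k=\mathrm{Law}(S_k)$ and $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. Convex order is denoted by $\preceq_c$.

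A *gluing* is a martingale $(M_0,\dots,M_n)$ such that
$$
\mathrm{Law}(M_{k-1},M_k)=\mathrm{Law}(S_{k-1},S_k),\qquad k=1,\dots,n. \tag{1.1}
$$
Equivalently, $M_0=0$ and each increment $D_k=M_k-M_{k-1}$ has law $\rho$ and is independent of $M_{k-1}$. The Markov gluing is the random walk itself.

Let $X^n$ be the linear interpolation of $X^n_{k/n}=M_k/\sqrt n$, and let $\mathcal G_n(\rho)\subset\mathcal P(C[0,1])$ be the set of laws of $X^n$ over all gluings. Three definitions are needed to describe its limit.

**Definition 1.1.** A function $h\in L^1(\rho)$ is *additive* if, for every $m$, there is a Borel function $F_m$ with
$$h(\xi_1)+\dots+h(\xi_m)=F_m(S_m)\quad\text{a.s.}$$
The additive functions form a closed subspace $\mathcal A$ of $L^1(\rho)$, which contains the affine functions.

**Definition 1.2.** $\mathcal V(\rho)$ is the set of laws of random variables $V$ that can be coupled with $\xi\sim\rho$ so that
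$$
\mathbb E[\xi^2\mid V]=V,\qquad \mathbb E[h(\xi)\mid V]=\rho(h)\quad\text{for all }h\in\mathcal A. \tag{1.2}
$$

For $h(y)=y$, the second condition is the fixed barycenter constraint of [14].

**Definition 1.3.** $\mathcal M(\rho)$ is the set of laws of continuous square-integrable martingales $(X_t)_{t\in[0,1]}$ with $X_0=0$ and $d\langle X\rangle_t=a_t\,dt$ such that
$$
\mathrm{Law}(a_t\mid X_t)\in\mathcal V(\rho)\quad\text{a.s., for a.e. }t. \tag{1.3}
$$

Condition (1.3) gives $\mathbb E[a_t\mid X_t]=1$. Itô's formula applied to $e^{i\lambda X_t}$ then shows that $X_t\sim N(0,t)$.

### 1.3 Our Contributions

Our main result is that $\mathcal G_n(\rho)$ converges to $\mathcal M(\rho)$ for every $\rho$ (Theorem 3.1). Every limit of gluings satisfies (1.3), and every model satisfying (1.3) is a limit of martingales that satisfy (1.1) exactly. The model-independent price bounds therefore converge as well.

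We then make the constraint explicit. If $\rho$ has an absolutely continuous component or lives on a lattice, (1.3) reads $\mathrm{Law}(a_t\mid X_t)\preceq_c\rho^*$. Here $\rho^*$ is the law of the conditional variance under the left-monotone fixed barycenter coupling (Theorem 4.3). For symmetric $\rho$ it is simply the law of $\xi^2$.

For every $\rho$, the set $\mathcal V(\rho)$ gives the sharp upper bounds for short-dated convex options on forward variance (Theorem 4.4). The limit set reduces to Wiener measure if and only if $y\mapsto y^2$ is additive (Theorem 4.5).

The main difficulty is to construct exact gluings when the laws $\mu_k$ may be singular, so that no local limit theorem is available. We use perturbations of a block of steps that leave the law of its sum unchanged. A duality argument shows that these generate every change of variance allowed by (1.2). Exchangeability then lets us compute, and correct, their effect on the position of the walk.

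We treat one asset and random walk couplings only, and we obtain no rate of convergence.

### 1.4 Structure of the Paper

Section 2 contains a gluing lemma and the duality argument. Section 3 proves the limit theorem, and Section 4 gives the structural results. Gaussian and trinomial examples are worked out in Section 5.

## 2 Preliminary definitions and results

### 2.1 A gluing lemma with labels

Our gluings carry a label that records part of their history and selects the law of the next step. The following lemma keeps (1.1) exact at the cost of occasionally corrupting the label.

**Lemma 2.1.** *Let $I_1,\dots,I_n$ be finite sets with maps $\mathrm{pr}:I_{k+1}\to I_k$. For $\ell\in I_k$, let $W_k^\ell\ge0$ be $\mathcal F_k$-measurable, with*
$$\sum_{\ell}W_k^\ell=1,\qquad \mathbb E[W_k^\ell\xi_k\mid S_{k-1}]=0 .$$
*Then there are a gluing $M$ and random labels $L_k\in I_k$ such that*
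$$\mathbb P(L_k=\ell\mid M_{k-1}=x)=\mathbb E[W_k^\ell\mid S_{k-1}=x]$$
*and, for $k<n$,*
$$
\mathbb P\big(\mathrm{pr}(L_{k+1})\ne L_k\big)\le\sum_{\ell\in I_k}\mathbb E|\Delta_k^\ell|,\qquad
\Delta_k^\ell:=\mathbb E\Big[W_k^\ell-\sum_{\mathrm{pr}(\ell')=\ell}W_{k+1}^{\ell'}\,\Big|\,S_k\Big].
$$

*Proof.* Put $w_k^\ell(x,y)=\mathbb E[W_k^\ell\mid S_{k-1}=x,\xi_k=y]$ and $f_k^\ell(x)=\int w_k^\ell(x,y)\rho(dy)$. Start with $M_0=0$ and $L_1\sim f_1(0)$.

Suppose that $(M_{k-1},L_k)$ has law $f_k^\ell(x)\mu_{k-1}(dx)$. Given everything constructed so far, draw $D_k$ from
$$w_k^{L_k}(M_{k-1},y)\,\rho(dy)\big/f_k^{L_k}(M_{k-1}).$$
This law is centered, so $M$ is a martingale. The triple $(M_{k-1},D_k,L_k)$ has law $w_k^\ell(x,y)\mu_{k-1}(dx)\rho(dy)$. Summing over $\ell$ gives (1.1). We also obtain $\mathbb P(L_k=\ell\mid M_k=x)=\mathbb E[W_k^\ell\mid S_k=x]$.

Now choose $L_{k+1}$ with conditional law $f_{k+1}(M_k)$ given $M_k$, in such a way that $L_k$ and $\mathrm{pr}(L_{k+1})$ are maximally coupled given $M_k$. This yields the stated bound and continues the induction. ∎

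### 2.2 Perturbations that preserve the law of the sum

Call $g\in L^\infty(\rho)$ *null* if $g(\xi_1)=\mathbb E[G\mid\xi_1]$ for some $m\ge2$ and some bounded symmetric function $G$ of $(\xi_1,\dots,\xi_m)$ with $\mathbb E[G\mid S_m]=0$.

For $k\ge m$, let $U_k$ be the average of $G$ over all $m$-element subsamples of $(\xi_1,\dots,\xi_k)$. Conditioning each term first on the sum of its subsample and on the other steps gives
$$
\mathbb E[U_k\mid S_k]=0. \tag{2.1}
$$
Also $\mathbb E[U_k\mid\xi_1]=\frac mk g(\xi_1)$. Any two null functions can thus be represented with a common $m$, so the null functions form a vector space $\mathcal N$.

This space is orthogonal to $\mathcal A$, because $m\rho(gh)=\mathbb E[G\,F_m(S_m)]=0$ for $h\in\mathcal A$. We need a converse that respects pointwise constraints.

**Lemma 2.2.** *Let $C\subset\mathbb R^d$ be a compact convex polytope with $0$ in its interior. Let $g:\mathbb R\to C$ be Borel, with coordinates orthogonal to $\mathcal A$. Then $\mathbb E[\xi^2g(\xi)]$ belongs to the closure of*
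$$\{\mathbb E[\xi^2\tilde g(\xi)]:\ \tilde g\in\mathcal N^d,\ \tilde g\in C\ \ \rho\text{-a.e.}\}.$$

*Proof.* This set is convex and bounded. Fix $\lambda\in\mathbb R^d$, put $c(y)=\lambda y^2$, and let $\sigma$ be the supremum of $\rho(c\cdot\tilde g)$ over the admissible $\tilde g$. By separation, it suffices to show that $\rho(c\cdot g)\le\sigma$.

For $h\in L^1(\rho)$, put $H_m=\frac1m\sum_{i\le m}h(\xi_i)$ and define the seminorm
$$\|h\|_{(m)}=\mathbb E\big|H_m-\mathbb E[H_m\mid S_m]\big|.$$
Let $B_m\subset\mathcal N$ consist of the functions $b(\xi_1)=\mathbb E[G-\mathbb E[G\mid S_m]\mid\xi_1]$, with $G$ symmetric in $m$ variables and $|G|\le1$. Then
$$\rho(bh)=\mathbb E\big[G\,(H_m-\mathbb E[H_m\mid S_m])\big].$$
Hence $B_m$ is convex and weak\* compact, and $\max_{b\in B_m}\rho(bh)=\|h\|_{(m)}$.

The sets $A=L^\infty(\rho;C)$ and $B^{(j)}=(jB_2+\dots+jB_j)^d$ are convex and weak\* compact, and both contain $0$. Sion's minimax theorem [16] gives
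$$
\inf_{h\in L^1(\rho;\mathbb R^d)}\ \max_{(a,b)\in A\times B^{(j)}}\rho\big(c\cdot a+h\cdot(b-a)\big)=\max_{a\in A\cap B^{(j)}}\rho(c\cdot a)\le\sigma .
$$
Writing $s_C(v)=\max_{a\in C}v\cdot a$, we can therefore find $h_j$ with
$$
\rho\big(s_C(c-h_j)\big)+j\sum_{m=2}^j\sum_{i=1}^d\|h_j^i\|_{(m)}\le\sigma+\frac1j .
$$
Since $s_C$ dominates a positive multiple of the norm, $(h_j)$ is bounded in $L^1$. Moreover $\|h_j^i\|_{(m)}\to0$ for all $i$ and $m$.

By Komlós' theorem [11], the Cesàro means of a subsequence converge a.e. to some $h\in L^1$. Their seminorms still tend to zero. So $\sum_{k\le m}h^i(\xi_k)$ is a limit in probability of functions of $S_m$, which means that $h^i\in\mathcal A$. Convexity and Fatou's lemma give $\rho(s_C(c-h))\le\sigma$. Finally,
$$\rho(c\cdot g)=\rho((c-h)\cdot g)\le\rho(s_C(c-h))\le\sigma.\qquad∎$$

For a finite set $I$, let $\mathcal W_I$ be the set of Borel maps $w:\mathbb R\to\mathcal P(I)$ such that each $w^\ell-\rho(w^\ell)$ is orthogonal to $\mathcal A$. The *moment vector* of $w$ is
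$$\big(\rho(w),\ \mathbb E[(\xi^2-1)w(\xi)]\big)\in\mathbb R^I\times\mathbb R^I .$$
The moment vectors form a bounded convex set $K_I$. Call $w$ *regular* if $w^\ell-\rho(w^\ell)\in\mathcal N$ and $\inf w^\ell>0$ for every $\ell$. Let $\bar q$ be the uniform distribution on $I$.

**Lemma 2.3.** *For each $\theta\in(0,1)$, the set $(1-\theta)K_I+\theta(\bar q,0)$ lies in the convex hull of the moment vectors of finitely many regular maps.*

*Proof.* We may assume $|I|\ge2$. The moment vectors of regular maps form a convex set $K^0\subset K_I$.

This set is dense in $K_I$. Indeed, given $w\in\mathcal W_I$, mix it with a little of the constant map $\bar q$, so that $q=\rho(w)$ has positive entries. Apply Lemma 2.2 to $w-q$, with $C=\mathcal P(I)-q$ regarded as a subset of the hyperplane of vectors with zero sum. Then mix the resulting map $q+\tilde g$ with $\bar q$ once more.

A dense convex subset of $\overline{K_I}$ contains its relative interior. The point $(\bar q,0)$ lies in this relative interior, since $\bar q-(w-\bar q)/|I|\in\mathcal W_I$ for every $w\in\mathcal W_I$. Therefore $(1-\theta)\overline{K_I}+\theta(\bar q,0)$ is a compact subset of the relative interior. It can be covered by finitely many simplices with vertices in $K^0$. ∎

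## 3 The limiting set of gluings

**Theorem 3.1.** *Let $\rho$ have mean $0$ and variance $1$.*

*(a) Every sequence $P_n\in\mathcal G_n(\rho)$ is tight, and its weak limit points belong to $\mathcal M(\rho)$.*

*(b) Every $P\in\mathcal M(\rho)$ is the weak limit of a sequence $P_n\in\mathcal G_n(\rho)$.*

*Consequently, if $c:C[0,1]\to\mathbb R$ is continuous and $|c(\omega)|\le C(1+\|\omega\|_\infty^2)$, then*
$$\lim_{n\to\infty}\ \inf_{P\in\mathcal G_n(\rho)}\int c\,dP=\min_{P\in\mathcal M(\rho)}\int c\,dP .$$

The last assertion follows from (a) and (b) because the variables $\|X^n\|_\infty^2$ are uniformly integrable over all gluings. To see this, apply Doob's inequality to the submartingale $(|M_k|/\sqrt n-R)^+$ and use the uniform integrability of $S_n^2/n$.

### 3.1 Identification of the limit points

*Proof of Theorem 3.1(a).* Split $D_k^2$ according to whether $|D_k|\le R$. The predictable quadratic variation of $M_{\lfloor nt\rfloor}/\sqrt n$ then splits into two increasing processes. The first has increments at most $R^2(|t-s|+1/n)$, and the second has expected total mass $\mathbb E[\xi^2;|\xi|>R]$.

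The predictable quadratic variations are thus tight with continuous limits. This implies tightness of the martingales in the Skorokhod space [9, Theorem VI.4.13]. Since
$$\mathbb E\max_kD_k^2/n\le R^2/n+\mathbb E[\xi^2;|\xi|>R],$$
the jumps vanish, and $(X^n)$ is tight in $C[0,1]$.

The random measures $\Lambda^n=\frac1n\sum_k\delta_{((k-1)/n,\,D_k)}$ are also tight, because their mean measures converge to $dt\otimes\rho$. Passing to a subsequence and a Skorokhod representation, assume that $(X^n,\Lambda^n)\to(X,\Lambda)$ a.s. Then $\Lambda=dt\,\Lambda_t(dy)$ and $\mathbb E\Lambda=dt\otimes\rho$. For bounded continuous $\eta$ and $h\in L^1(\rho)$,
$$
\frac1n\sum_{k\le nt}\eta\big(\tfrac{k-1}n,X^n_{(k-1)/n}\big)h(D_k)\longrightarrow\int_0^t\eta(s,X_s)\Lambda_s(h)\,ds\quad\text{in }L^1. \tag{3.1}
$$
This is clear for bounded continuous $h$. It extends by density, since both sides have $L^1$ norm at most $\|\eta\|_\infty\rho(|h|)$. We use (3.1) three times.

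First take $\eta=1$ and $h(y)=y^2$, and put $a_t=\int y^2\Lambda_t(dy)$. Both $M_k$ and $M_k^2-\sum_{j\le k}D_j^2$ are martingales. By uniform integrability, so are $X_t$ and $X_t^2-\int_0^ta_s\,ds$ in their joint filtration. Hence $d\langle X\rangle_t=a_t\,dt$.

Next take $\eta=1$ and $h\in\mathcal A$. The a.s. identity $F_k(S_k)=F_{k-1}(S_{k-1})+h(S_k-S_{k-1})$ involves only the law of $(S_{k-1},S_k)$. By (1.1) it holds for $M$, and so
$$\sum_{j\le k}h(D_j)=F_k(M_k)\quad\text{a.s.}$$
This sum therefore has the same law as $\sum_{j\le k}h(\xi_j)$. The law of large numbers gives $\Lambda_t(h)=\rho(h)$ for $\mathbb P\otimes dt$-a.e. $(\omega,t)$.

Finally, take expectations in (3.1) and use the independence of $D_k$ and $M_{k-1}$. It follows that, under the measure $\mathbb P(d\omega)\,dt\,\Lambda_t(dy)$, the coordinate $y$ has law $\rho$ and is independent of $(t,X_t)$.

Under this measure, the conditional means of $y^2$ and of $h(y)$, $h\in\mathcal A$, given $(\omega,t)$ are $a_t$ and $\rho(h)$. Hence the conditional law of $(a_t,y)$ given $(t,X_t)$ is almost surely a coupling as in (1.2). One null set suffices for all $h$, since $\mathcal A$ is separable. This proves (1.3). ∎

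**Remark 3.2.** By (3.1), whenever $X^n$ converges in law, its realized variance over any interval converges jointly with it and is uniformly integrable. The price bounds therefore also converge for Lipschitz functions of realized variance.

### 3.2 Correctors

To prove (b), we must estimate the errors $\Delta_k^\ell$ of Lemma 2.1. Put
$$Z_k=S_k/\sqrt k,\qquad Y_k=S_{k-1}/\sqrt k=Z_k-\xi_k/\sqrt k .$$
With $\phi$ the standard normal density, define
$$
\mathsf Lu=\tfrac12(u''-zu'),\qquad \mathsf Ru=\frac{(u\phi)''}{2\phi}=\tfrac12\big(u''-2zu'+(z^2-1)u\big).
$$
Fix a bounded set $\mathcal U\subset C_b^3(\mathbb R)$. In this subsection, $o(1)$ denotes a random variable that tends to zero in $L^1$ as $k\to\infty$, uniformly in $u\in\mathcal U$.

We use two facts repeatedly. First, $\xi_1,\dots,\xi_k$ are exchangeable given $S_k$. Second,
$$
u\Big(Z_k-\frac{\xi_i}{\sqrt k}\Big)=u(Z_k)-\frac{\xi_i}{\sqrt k}u'(Z_k)+\frac{\xi_i^2}{2k}u''(Z_k)+r_i,\qquad\sum_{i\le k}|r_i|=o(1), \tag{3.2}
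$$
because $|r_i|\le Ck^{-1}\xi_i^2\min(1,|\xi_i|/\sqrt k)$.

**Lemma 3.3.** $\ k\,\mathbb E[u(Y_k)-u(Y_{k+1})\mid S_k]=\mathsf Lu(Z_k)+o(1)$.

*Proof.* Exchangeability, (3.2) and the law of large numbers in $L^1$ give
$$k\,\mathbb E[u(Y_k)-u(Z_k)\mid S_k]=-Z_ku'(Z_k)+\tfrac12u''(Z_k)+o(1).$$
Since $Y_{k+1}=Z_k\sqrt{k/(k+1)}$, we also have $k(u(Z_k)-u(Y_{k+1}))=\frac12Z_ku'(Z_k)+o(1)$. Add the two identities. ∎

The next lemma says that, after a small correction, tilting a step by a null function acts on the law of the position exactly as a change of variance would.

**Lemma 3.4.** *Let $g\in\mathcal N$, $\gamma=\mathbb E[\xi^2g(\xi)]$ and $\varepsilon>0$. There are $\mathcal F_k$-measurable random variables $J_k(u)$, $u\in\mathcal U$, such that*

*(i) $\mathbb E[J_k(u)\mid\mathcal F_{k-1}]=\mathbb E[J_k(u)\xi_k\mid\mathcal F_{k-1}]=0$;*

*(ii) $\sup_{u}\|J_k(u)\|_\infty\to0$;*

*(iii) for all large $k$ and all $u\in\mathcal U$,*
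$$\big\|\,k\,\mathbb E[u(Y_k)g(\xi_k)+J_k(u)\mid S_k]-\gamma\,\mathsf Ru(Z_k)\big\|_1\le\varepsilon .$$

*Proof.* Let $\iota(y)=y$, and consider the subspaces $L_0^2=\{1\}^\perp$ and $H=\{1,\iota\}^\perp$ of $L^2(\rho)$. For $\psi\in L^2_0$ and $\Gamma$ in the Hilbert tensor product $L_0^2\otimes L_0^2$, put
$$Z_k(\psi)=\frac1{\sqrt k}\sum_{i\le k}\psi(\xi_i),\qquad Q_k(\Gamma)=\frac1k\sum_{i\ne j\le k}\Gamma(\xi_i,\xi_j).$$
Then $\|Z_k(\psi)\|_2=\|\psi\|_2$ and $\|Q_k(\Gamma)\|_2\le\sqrt2\|\Gamma\|_2$. Note that $Q_k(\Gamma)$ depends only on the symmetrization of $\Gamma$.

*Step 1: the uncorrected tilt.* Let $G$ and $m$ represent $g$, and set
$$\Gamma(y,y')=\tfrac{m-1}2\big(\mathbb E[G\mid\xi_1=y,\xi_2=y']-g(y)-g(y')\big)\in L_0^2\otimes L_0^2 .$$
In the Hoeffding decomposition of the $U$-statistic $U_k$, the term of order $j$ has $L^2$ norm $O(k^{-j/2})$ [18, Chapters 11–12]. Keeping the first two orders,
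$$\frac kmU_k=\sum_{i\le k}g(\xi_i)+Q_k(\Gamma)+o(1).$$
By (2.1),
$$
\mathbb E\Big[\sum_{i\le k}g(\xi_i)\,\Big|\,S_k\Big]=-\mathbb E[Q_k(\Gamma)\mid S_k]+o(1). \tag{3.3}
$$

Expanding $\mathbb E[GS_m^2]=0$ gives $m\gamma+m(m-1)\mathbb E[G\xi_1\xi_2]=0$, that is, $\langle\Gamma,\iota\otimes\iota\rangle=-\gamma/2$. The remaining components of $\Gamma$ lie in $\iota\otimes H$, $H\otimes\iota$ and $H\otimes H$. Transposing the second of these, we find $\Gamma_1\in L_0^2\otimes H$ with
$$Q_k(\Gamma)=-\tfrac\gamma2Q_k(\iota\otimes\iota)+Q_k(\Gamma_1)=-\tfrac\gamma2(Z_k^2-1)+Q_k(\Gamma_1)+o(1).$$
Since $g\perp\iota$, the product $\iota g$ lies in $L_0^2$. It equals $\gamma\iota+\alpha$ for some $\alpha\in H$.

Write $u,u',u''$ for the values at $Z_k$. Exchangeability, (3.2) and (3.3) now yield
$$
\begin{aligned}
k\,\mathbb E[u(Y_k)g(\xi_k)\mid S_k]
&=\mathbb E\Big[u\sum_{i\le k}g(\xi_i)-u'Z_k(\iota g)\,\Big|\,S_k\Big]+\tfrac\gamma2u''+o(1)\\
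&=\gamma\,\mathsf Ru(Z_k)-\mathbb E\big[u\,Q_k(\Gamma_1)+u'Z_k(\alpha)\mid S_k\big]+o(1).
\end{aligned}\tag{3.4}
$$

*Step 2: cancelling the remainder.* The spaces $L_0^2$ and $H$ are closed and of finite codimension, so their bounded elements are dense in them. Approximate $\alpha$ by a bounded $\tilde\alpha\in H$. Approximate $\Gamma_1$ by a finite sum $\tilde\Gamma=\sum_p\psi_p\otimes\chi_p$, with bounded $\psi_p\in L_0^2$ and bounded $\chi_p\in H$.

Let $E_k\in\mathcal F_{k-1}$ be the event that $|\sum_{j<k}\psi_p(\xi_j)|\le k^{3/4}$ for all $p$, and define
$$
J_k(u)=\frac{u'(Y_k)\tilde\alpha(\xi_k)}{\sqrt k}+\mathbf 1_{E_k}\frac{u(Y_k)}k\sum_p\chi_p(\xi_k)\sum_{j<k}\psi_p(\xi_j).
$$
Property (i) holds because $\tilde\alpha,\chi_p\in H$, and (ii) is clear. Hoeffding's inequality gives $k\,\mathbb P(E_k^c)\to0$, so we may drop the indicator when checking (iii).

By exchangeability, the first term contributes to $k\,\mathbb E[J_k(u)\mid S_k]$ the conditional expectation of
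$$
\frac1{\sqrt k}\sum_iu'\Big(Z_k-\frac{\xi_i}{\sqrt k}\Big)\tilde\alpha(\xi_i)=u'Z_k(\tilde\alpha)-\frac{u''}k\sum_i\xi_i\tilde\alpha(\xi_i)+o(1).
$$
This is $u'Z_k(\tilde\alpha)+o(1)$, since $\tilde\alpha\perp\iota$.

Similarly, each pair $(\psi,\chi)=(\psi_p,\chi_p)$ contributes the conditional expectation of
$$
\frac1k\sum_iu\Big(Z_k-\frac{\xi_i}{\sqrt k}\Big)\chi(\xi_i)\sum_{j\ne i}\psi(\xi_j)=u\,Q_k(\psi\otimes\chi)-\frac{u'}{\sqrt k}Q_k(\psi\otimes\iota\chi)+r .
$$
The middle term is $o(1)$ because $\iota\chi\in L_0^2$. The remainder satisfies $|r|\le Ck^{-2}\sum_i\xi_i^2|\sum_{j\ne i}\psi(\xi_j)|$, which has mean $O(k^{-1/2})$ by independence. Altogether,
$$k\,\mathbb E[J_k(u)\mid S_k]=\mathbb E\big[u\,Q_k(\tilde\Gamma)+u'Z_k(\tilde\alpha)\mid S_k\big]+o(1).$$
Add this to (3.4). The limit superior of the norm in (iii), uniformly in $u$, is at most a constant times $\|\Gamma_1-\tilde\Gamma\|_2+\|\alpha-\tilde\alpha\|_2$. This can be made smaller than $\varepsilon$. ∎

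### 3.3 Construction of the approximating gluings

*Proof of Theorem 3.1(b).* Let $X$ have law $P\in\mathcal M(\rho)$. Fix $0<t_1<\dots<t_r<1$ and $\delta>0$. Choose a Borel map $x\mapsto\hat x$ into a finite set $\Sigma\subset\mathbb R$ with $\mathbb E|X_{t_i}-\hat X_{t_i}|\le\delta$ for all $i$. The label at stage $i$ is the rounded history
$$L^{(i)}=(\hat X_{t_1},\dots,\hat X_{t_i})\in\Sigma^i .$$

*Step 1: a forward equation for the labels.* Put $\tau_i=\log t_i$ and $\zeta_\tau=e^{-\tau/2}X_{e^\tau}$, so that $\zeta_\tau$ is standard normal. Fix $i$ and let $I=\Sigma^i$. For $\tau\in[\tau_i,0]$, choose jointly measurable versions of
$$
f^\ell(\tau,z)=\mathbb P(L^{(i)}=\ell\mid\zeta_\tau=z),\qquad
b^\ell(\tau,z)=\mathbb E\big[(a_{e^\tau}-1)\mathbf 1_{\{L^{(i)}=\ell\}}\mid\zeta_\tau=z\big].
$$
The label is known at time $t_i$. For Schwartz functions $\eta$, Itô's formula therefore gives
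$$
\frac d{d\tau}\langle f^\ell,\eta\rangle=\langle f^\ell,\mathsf L\eta\rangle+\tfrac12\langle b^\ell,\eta''\rangle \tag{3.5}
$$
in integrated form, where the inner product is that of $L^2(\phi\,dz)$. This is the weak form of $\partial_\tau f=\mathsf Lf+\mathsf Rb$.

We claim that $(f,b)(\tau,z)\in K_I$ almost everywhere. Condition on $\zeta_\tau=z$. By (1.3), we can couple $V=a_{e^\tau}$ with $\xi$ as in (1.2), and we take $\xi$ conditionally independent of $L^{(i)}$ given $V$. The map $w^\ell(y)=\mathbb P(L^{(i)}=\ell\mid\xi=y)$ then belongs to $\mathcal W_I$ and has moment vector $(f,b)(\tau,z)$.

*Step 2: smoothing.* Fix $0<\theta<\min(1,-\tau_r)$ and a smooth probability density $\kappa$ supported in $(0,\theta)$. Define
$$
\mathsf P\eta(z)=\int\eta\big(\sqrt{1-\theta}\,z+\sqrt\theta\,z'\big)\phi(z')\,dz',\qquad
\mathsf Sv(\tau,\cdot)=\int\kappa(s)\,\mathsf Pv(\tau+s,\cdot)\,ds .
$$
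If $v$ is bounded and measurable, then $\mathsf Sv$ is smooth on $[\tau_i,-\theta]\times\mathbb R$, with bounded derivatives of all orders.

The Mehler operator $\mathsf P$ is self-adjoint, commutes with $\mathsf L$, and satisfies $(\mathsf P\eta)''=(1-\theta)\mathsf P\eta''$. Put
$$\tilde f=(1-\theta)\mathsf Sf+\theta\bar q,\qquad \tilde b=(1-\theta)^2\mathsf Sb .$$
Testing (3.5) with $\mathsf P\eta$ and averaging in time, we find that
$$
\partial_\tau\tilde f=\mathsf L\tilde f+\mathsf R\tilde b \tag{3.6}
$$
holds classically.

Since $K_I$ is convex and contains $(f,0)$, it contains $(f,(1-\theta)b)$. Lemma 2.3 provides finitely many regular maps $w_j=q_j+g_j$, with $g_j^\ell\in\mathcal N$ and moment vectors $(q_j,\gamma_j)$, such that
$$\big((1-\theta)f+\theta\bar q,\ (1-\theta)^2b\big)=\sum_jv_j\,(q_j,\gamma_j)\quad\text{a.e.}$$
Here the $v_j(\tau,z)\ge0$ are Borel weights with sum $1$. The smooth functions $u_j=\mathsf Sv_j$ are nonnegative, sum to $1$, and satisfy
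$$
\tilde f=\sum_ju_jq_j,\qquad\tilde b=\sum_ju_j\gamma_j,\qquad\gamma_j^\ell=\mathbb E[\xi^2g_j^\ell(\xi)]. \tag{3.7}
$$

We do this for each $i$, with the same $\theta$ and $\kappa$, and write $\tilde f_i$ when the stage matters. Let $\tilde f_0=1$ on the one-point set $\Sigma^0$. By construction,
$$
\sum_{x\in\Sigma}\tilde f_{i+1}^{(\ell,x)}=\tilde f_i^\ell\qquad\text{for }\tau\ge\tau_{i+1}. \tag{3.8}
$$

*Step 3: the discrete weights.* Let $k_i=\lceil nt_i\rceil$ and $s_k=\log(k/n)$. A step $k\le k_r$ belongs to stage $i$ if exactly $i$ of the numbers $k_1,\dots,k_r$ are at most $k$. Its label set is then $I_k=\Sigma^i$. The map $\mathrm{pr}$ is the identity within a stage and deletes the last coordinate between stages.

Fix $\varepsilon>0$, and let $\mathcal U$ consist of all the functions $u_j(\tau,\cdot)$ and $\tilde f^\ell(\tau,\cdot)$. Lemma 3.4 gives correctors $J_{k,j}^\ell$ for the functions $g_j^\ell$. Since $\sum_\ell g_j^\ell=0$, we can arrange that $\sum_\ell J_{k,j}^\ell=0$. To do so, apply the lemma with tolerance $\varepsilon/|I|$ to all labels but one, and define the last corrector as minus the sum of the others.

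Put $W_k=1$ in stage $0$. In stage $i\ge1$, put
$$
W_k^\ell=\sum_j\Big(u_j(s_k,Y_k)\,w_j^\ell(\xi_k)+J_{k,j}^\ell\big(u_j(s_k,\cdot)\big)\Big).
$$
These weights sum to $1$. They are nonnegative for large $n$, by regularity of the $w_j$ and property (ii). By property (i),
$$\mathbb E[W_k^\ell\xi_k\mid\mathcal F_{k-1}]=0,\qquad\mathbb E[W_k^\ell\mid\mathcal F_{k-1}]=\tilde f_i^\ell(s_k,Y_k).$$
Lemma 2.1 yields a labelled gluing up to time $k_r$. We extend it to time $n$ by independent steps.

We now estimate the errors $\Delta_k^\ell$. They vanish in stage $0$. For $k<k_r$ in stage $i\ge1$, using (3.8) at the last step of the stage, we have
$$
\Delta_k^\ell=\mathbb E\big[\tilde f_i^\ell(s_k,Y_k)-\tilde f_i^\ell(s_{k+1},Y_{k+1})\mid S_k\big]+\sum_j\mathbb E\big[u_j(s_k,Y_k)g_j^\ell(\xi_k)+J_{k,j}^\ell\mid S_k\big].
$$
Since $k(s_{k+1}-s_k)\to1$, Lemmas 3.3 and 3.4 together with (3.7) give
$$
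\big\|k\Delta_k^\ell-(\mathsf L\tilde f^\ell-\partial_\tau\tilde f^\ell+\mathsf R\tilde b^\ell)(s_k,Z_k)\big\|_1\le C\varepsilon
$$
for large $n$, uniformly in $k_1\le k<k_r$. The constant $C$ does not depend on $\varepsilon$ or $n$.

The expression in parentheses vanishes by (3.6). Also $\sum_{k=k_1}^{k_r}1/k$ is bounded in $n$. Hence, after enlarging $C$, the probability that $\mathrm{pr}(L_{k+1})\ne L_k$ for some $k<k_r$ is at most $C\varepsilon$.

*Step 4: passage to the limit.* By Lemma 2.1 and the central limit theorem, the law of $(L_{k_i},M_{k_i-1}/\sqrt{k_i})$ converges to $\tilde f_i^\ell(\tau_i,z)\phi(z)\,dz$. This limit is within total variation distance $\theta$ of the law of
$$\big(L^{(i)},\ \sqrt{1-\theta}\,\zeta_{\tau_i+s}+\sqrt\theta\,\zeta'\big),$$
where $s\sim\kappa$ and $\zeta'\sim N(0,1)$ are independent of each other and of $X$. As $\theta\to0$, it tends to the law of $(L^{(i)},\zeta_{\tau_i})$.

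Let $n\to\infty$, then $\varepsilon\to0$, then $\theta\to0$, and take a diagonal sequence. Since $|X^n_{t_i}-M_{k_i-1}/\sqrt n|\le|D_{k_i}|/\sqrt n$, we obtain labelled gluings with two properties:

- with probability tending to $1$, each $L_{k_i}$ is an initial segment of $L_{k_r}$;
- for each $i$, $(L_{k_i},X^n_{t_i})$ converges in law to $(L^{(i)},X_{t_i})$.

Thus $L_{k_r}$ converges in law to $(\hat X_{t_1},\dots,\hat X_{t_r})$, and
$$\limsup_n\mathbb E\big[|(L_{k_r})_i-X^n_{t_i}|\wedge1\big]\le\delta .$$
The laws of $(X^n_{t_i})_{i\le r}$ and $(X_{t_i})_{i\le r}$ are therefore asymptotically within $2r\delta$ in the transport distance with cost $\sum_i(|x_i-x_i'|\wedge1)$.

A second diagonal argument, over $\delta$ and over finite sets of rational times in $(0,1)$, gives gluings whose finite-dimensional laws at these times converge to those of $X$. They are tight by part (a), so they converge to $P$. ∎

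## 4 Structural results for the limiting models

### 4.1 Spread-out and lattice steps

Recall that $\rho$ is *spread out* if some $\mu_m$ has a nonzero absolutely continuous component.

**Lemma 4.1.** *(a) If $\rho$ is discrete, then $h\in L^1(\rho)$ is additive if and only if it agrees on the atoms with a $\mathbb Q$-affine map $\mathbb R\to\mathbb R$.*

*(b) If $\rho$ is spread out, or concentrated on a set $x_0+x_1\mathbb Q$, then every additive function is affine.*

*Proof.* (a) Additivity says that $\sum_yn_yh(y)=0$ for every finitely supported family of integers, indexed by the atoms, with $\sum_yn_y=\sum_yn_yy=0$. This holds exactly when $(1,y)\mapsto h(y)$ extends to a $\mathbb Q$-linear map on $\mathbb Q\times\mathbb R$.

(b) The second case follows from (a). Suppose $\rho$ is spread out. Convolving a bounded part of an absolutely continuous component with itself, we find $m$ such that $\mu_m$ dominates a multiple of Lebesgue measure on an open interval $I$. For $h\in\mathcal A$,
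$$
F_{k+k'}(x+y)=F_k(x)+F_{k'}(y)\qquad\mu_k\otimes\mu_{k'}\text{-a.e.} \tag{4.1}
$$
Taking $k=k'=m$ shows that $F_m(\cdot+s)-F_m$ is a.e. constant on $I\cap(I-s)$ for almost every small $s$. Translation is continuous in measure, so this holds for all small $s$. The constant is continuous and additive in $s$, hence linear. Thus $F_m$ is a.e. affine on $I$.

Subtracting an affine function from $h$, we may assume that $F_m=0$ a.e. on $I$. Then $F_{jm}=0$ a.e. on $jI=I+\dots+I$, and Lebesgue measure on $jI$ is absolutely continuous with respect to $\mu_{jm}$. For each $y$, the intervals $jI+y$ and $(j+1)I$ overlap when $j$ is large. So (4.1) gives $F_m(y)=0$ for $\mu_m$-a.e. $y$. The sum of the i.i.d. variables $h(\xi_1),\dots,h(\xi_m)$ vanishes, which forces $h=0$. ∎

In these cases only the barycenter constraint remains in (1.2). For $0<s<\mathbb E\xi^+$, let
$$
T_+(s)=\inf\{x>0:\mathbb E[\xi;\,0<\xi\le x]\ge s\},\qquad T_-(s)=\sup\{x<0:\mathbb E[|\xi|;\,x\le\xi<0]\ge s\}.
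$$
Then
$$
\rho=\rho(\{0\})\delta_0+\int_0^{\mathbb E\xi^+}\Big(\frac{\delta_{T_-(s)}}{|T_-(s)|}+\frac{\delta_{T_+(s)}}{T_+(s)}\Big)ds .
$$
This writes $\rho$ as a mixture of centered laws on nested pairs $\{T_-,T_+\}$, with $T_\pm=0$ for the atom at zero. It is Pinelis' two-point disintegration [15], and it has the left-monotone structure of [3] and [14, Section 3.2].

Let $\rho^*$ be the law of the variance $V^*=|T_-T_+|$ of a randomly drawn component. If $\rho$ is symmetric, then $\rho^*=\mathrm{Law}(\xi^2)$. The following lemma is a form of the extremal properties of this disintegration in [15, Section 3.3]. We include a short proof.

**Lemma 4.2.** *If $\mathbb E[\xi\mid V]=0$ and $\mathbb E[\xi^2\mid V]=V$, then $\mathrm{Law}(V)\preceq_c\rho^*$.*

*Proof.* Fix $c>0$. Extend the intervals $[T_-,T_+]$ to a continuous nested family growing from $\{0\}$ to $\mathbb R$, and pick a member $[\alpha,\beta]$ with $\alpha\beta=-c$. The polynomial $q(y)=(y-\alpha)(y-\beta)$ does not change sign on any component of the mixture. Its mean on a component is $V^*-c$, while $\mathbb E[q(\xi)\mid V]=V-c$. Therefore
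$$\mathbb E(V-c)^+\le\mathbb E\,q(\xi)^+=\mathbb E(V^*-c)^+ .$$
Both $V$ and $V^*$ are nonnegative with mean $1$, so the claim follows. ∎

**Theorem 4.3.** *Suppose $\rho$ is spread out or concentrated on a set $x_0+x_1\mathbb Q$. Then $\mathcal V(\rho)=\{\nu:\nu\preceq_c\rho^*\}$. The limits of gluings are exactly the continuous martingales with $X_0=0$, $d\langle X\rangle_t=a_t\,dt$ and*
$$\mathrm{Law}(a_t\mid X_t)\preceq_c\rho^*\quad\text{a.s., for a.e. }t.$$

*Proof.* One inclusion is Lemma 4.2. For the other, $V^*$ satisfies (1.2) by Lemma 4.1. If $\nu\preceq_c\rho^*$, Strassen's theorem [17] gives $V\sim\nu$ with $\mathbb E[V^*\mid V]=V$. Taking $V$ conditionally independent of $\xi$ given $V^*$ yields (1.2) for $V$. Now apply Theorem 3.1. ∎

### 4.2 Sharpness of the variance constraint

We return to general $\rho$. It is not yet clear that $\mathcal M(\rho)$ contains models that use the freedom allowed by (1.3). We obtain them by mixing local volatility models [6]. Hobson [8] used a mixture of diffusions to build a fake exponential Brownian motion.

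**Theorem 4.4.** *For every $\rho$, every $s\in(0,1)$ and every convex Lipschitz function $\Phi$,*
$$
\lim_{\delta\downarrow0}\ \sup_{P\in\mathcal M(\rho)}\mathbb E_P\,\Phi\Big(\frac{\langle X\rangle_{s+\delta}-\langle X\rangle_s}\delta\Big)=\sup_{\nu\in\mathcal V(\rho)}\int\Phi\,d\nu .
$$

*Proof.* The upper bound holds for each $\delta$, by Jensen's inequality and (1.3).

For the lower bound, let $V$ satisfy (1.2). Conditioning $V$ on a fine finite partition of its range, we may assume that it takes finitely many values $v_j$, with probabilities $\nu_j>0$. The functions
$$g_j(y)=\mathbb P(V=v_j\mid\xi=y)/\nu_j-1$$
are bounded, at least $-1$, and orthogonal to $\mathcal A$. They satisfy $\sum_j\nu_jg_j=0$ and $\mathbb E[\xi^2g_j(\xi)]=v_j-1$.

Fix $\kappa\in C_c^\infty((0,1)\times\mathbb R)$ with $0\le\kappa<1$. Let $p(t,\cdot)$ be the density of $N(0,t)$, and put
$$
\kappa_\delta(t,x)=\kappa\Big(\frac{t-s}\delta,x\Big),\qquad\beta(t,x)=\frac1{2p(t,x)}\int_0^t\partial_{xx}(\kappa_\delta p)(t',x)\,dt' .
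$$
The function $\beta$ vanishes for $t\le s$ and for $x$ outside a fixed compact set, and it is $O(\delta)$ uniformly. For small $\delta$, the functions
$$
p_j=\big(1+(v_j-1)\beta\big)p,\qquad a_j=\frac{1+(v_j-1)\kappa_\delta}{1+(v_j-1)\beta}
$$
are smooth and positive, and $a_j$ is bounded away from $0$ and $\infty$. They satisfy $\partial_tp_j=\frac12\partial_{xx}(a_jp_j)$. By uniqueness for this forward equation, the diffusion $dX_t=\sqrt{a_j(t,X_t)}\,dB_t$ started at $0$ has densities $p_j$.

Choose $j$ with probability $\nu_j$ and run the corresponding diffusion. Given $X_t=x$, the index $j$ has probability $\nu_j(1+(v_j-1)\beta)$. To check (1.3), fix $(t,x)$ and set
$$w^j(y)=\nu_j\big(1+(v_j-1)\beta+(\kappa_\delta-\beta)g_j(y)\big).$$
These functions sum to $1$. They are nonnegative for small $\delta$, uniformly in $(t,x)$, since $\max\kappa<1$. An index drawn with probabilities $w^j(\xi)$ has the conditional law just computed. It satisfies $\mathbb E[\xi^2\mid j]=a_j(t,x)$ and $\mathbb E[h(\xi)\mid j]=\rho(h)$ for $h\in\mathcal A$. So the mixture belongs to $\mathcal M(\rho)$.

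As $\delta\to0$, its average variance over $[s,s+\delta]$ stays bounded and converges in law to
$$1+(V-1)\int_0^1\kappa(t,X_s)\,dt,$$
where $X_s\sim N(0,s)$ is independent of $V$. Let $\kappa\uparrow1$ to conclude. ∎

### 4.3 Uniqueness of the limit

**Theorem 4.5.** *The following are equivalent.*

*(i) Every sequence $P_n\in\mathcal G_n(\rho)$ converges to Wiener measure.*

*(ii) For every $m$, $\xi_1^2+\dots+\xi_m^2$ is a.s. a Borel function of $\xi_1+\dots+\xi_m$.*

*For discrete $\rho$, they hold if and only if every finitely supported family of integers $(n_y)$, indexed by the atoms, satisfies*
$$
\sum_yn_y=\sum_yn_yy=0\quad\Longrightarrow\quad\sum_yn_yy^2=0. \tag{4.2}
$$

*Proof.* Condition (ii) says that $y^2\in\mathcal A$. If it holds, (1.2) forces $V=1$. Then (i) follows from Theorem 3.1(a) and Lévy's characterization of Brownian motion.

If (ii) fails, the Hahn–Banach theorem gives a function $g\perp\mathcal A$ with $|g|\le1$ and $\gamma=\mathbb E[\xi^2g(\xi)]>0$. Given $\xi$, let $V=1\pm\gamma$ with probabilities $(1\pm g(\xi))/2$. Then (1.2) holds. Theorem 4.4 with $\Phi(v)=|v-1|$ shows that $\mathcal M(\rho)$ contains a law other than Wiener measure. By Theorem 3.1(b), this law is a limit of gluings.

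Criterion (4.2) follows from the proof of Lemma 4.1(a). ∎

## 5 Price bounds for forward-starting variance options

Consider the limiting upper price of a short-dated at-the-money call on forward variance,
$$
U(\rho)=\lim_{\delta\downarrow0}\ \lim_{n\to\infty}\ \sup_{\text{gluings}}\ \mathbb E\Big(\frac1{n\delta}\sum_{ns<k\le n(s+\delta)}D_k^2-1\Big)^+,\qquad 0<s<1 .
$$
The Markov gluing gives the limiting price $0$. By Theorem 3.1, Remark 3.2 and Theorem 4.4,
$$U(\rho)=\sup_{\nu\in\mathcal V(\rho)}\int(v-1)^+\,\nu(dv).$$

### 5.1 Example: Gaussian steps

For $\rho=N(0,1)$, the constraint is $\mathrm{Law}(a_t\mid X_t)\preceq_c\chi_1^2$, and
$$U(\rho)=\mathbb E(\xi^2-1)^+=\sqrt{2/(\pi e)}\approx0.484 .$$
The constraint forbids an atom of $a_t$ at zero. It therefore excludes fake Brownian motions that stand still for a while, such as the one constructed in [4].

Oleszkiewicz's fake Brownian motion [13] attains the constraint at all times. It can be written as $X_t=\sqrt t\,R\cos\Theta_{\log t}$, where $R^2\sim\chi_2^2$ and $\Theta$ is an independent stationary Brownian motion on the circle. Its instantaneous variance $a_t=R^2\sin^2\Theta_{\log t}$ has law $\chi_1^2$ and is independent of $X_t$. By Theorem 4.3, it is a limit of martingales that have exactly the Brownian joint laws at all consecutive dates.

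Now replace $\rho$ by the standardized empirical law $\rho_N$ of $N\ge2$ independent normal samples. Almost surely the samples satisfy no nontrivial integer relation. So (4.2) holds, and $U(\rho_N)=0$ for every $N$, although $\rho_N\to N(0,1)$. The limiting bounds are therefore discontinuous in the step law.

### 5.2 Example: Trinomial steps

Let $\rho$ have three atoms $-\alpha<0<\beta$, and put $p_0=\rho(\{0\})$. Then
$$\rho^*=p_0\delta_0+(1-p_0)\delta_{1/(1-p_0)} .$$
For $n\ge3$ the gluing is never unique. On the event $\{D_1,D_2\}=\{0,\beta\}$, one can tilt the third step by $1\pm g$ according to the order of the first two, for any small $g$ orthogonal to $1$ and $y$.

If $\alpha/\beta$ is rational, Theorem 4.3 applies, and $\mathcal V(\rho)$ consists of all laws on $[0,1/(1-p_0)]$ with mean $1$. By Itô's formula, $\mathbb E[a_t\mid X_t]=1$ is equivalent to having Brownian marginals. The limits of gluings are thus all continuous martingales with Brownian marginals and $d\langle X\rangle_t\le dt/(1-p_0)$. In particular $U(\rho)=p_0$.

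If $\alpha/\beta$ is irrational, the position of the walk reveals how many steps of each size it has taken. By Theorem 4.5, every sequence of gluings converges to Brownian motion. Then $U(\rho)=0$, and the price interval of every payoff in Theorem 3.1 shrinks to its Bachelier price.
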